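# The Cost of Never Increasing the Actual Loss When Shrinking Toward a Convex Set

Claude

*Autonomous unpublished manuscript*

## Introduction

A vector $X$ in $\mathbb R^p$ is observed with spherically symmetric density $f(|X-\theta|)$. The location $\theta$ is believed, but not known, to lie in a nonempty closed convex set $G$. Bock and Klembeck (1982) use this belief by moving $X$ toward its projection on $G$. When the move stops short of $G$ and the shrinkage factor is that of the normal distribution, their estimator $\delta$ has two properties.

**(S)** If the belief is right, the actual loss is never increased:
$$|\delta(x)-\theta|\le |x-\theta|\qquad\text{for all }x\in\mathbb R^p,\ \theta\in G.$$

**(M)** Whether or not it is right, the risk is never increased: $E|\delta(X)-\theta|^2\le E|X-\theta|^2$ for all $\theta\in\mathbb R^p$ and every density $f$ with finite second moment such that
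$$F(s):=\int_s^\infty uf(u)\,du\ \ge\ f(s)\qquad(s>0).$$

The condition on $f$ is that of Berger (1975), scaled so that the standard normal gives equality.

We ask how much can be gained on $G$ while keeping both properties, and we measure the gain under standard normal errors. Let $\bar R(\delta)$ be the maximum over $G$ of the normal risk of $\delta$, and put
$$R=R(G)=\inf_\delta \bar R(\delta),\qquad R^*=\inf\{\bar R(\delta):\delta\text{ has (S) and (M)}\}.$$
Thus $R$ is the minimax risk when $\theta\in G$ is certain and neither property is required. The following hold uniformly over all $G$ as $p\to\infty$.

* If $R=o(p)$, then $R^*=(1+o(1))R+o(1)$.
* In every case $R^*\le(2+o(1))R+o(1)$. The constant 2 is best possible, even if only (S) is required.
* Shrinking toward the projection cannot achieve this. For some ellipsoids $R^*\le2+o(1)$, while every estimator that moves $X$ along the line to its projection has maximum risk at least $\sqrt p/300$.

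The last bound covers the estimators of Bock and Klembeck for every choice of shrinkage function. It also covers the rules with which Kuriki and Takemura (2000), extending Bock (1982), shrink toward a convex set.

The projection itself is known to be suboptimal for some sets (Zhang (2013), Chatterjee (2014), Prasadan and Neykov (2024)). Neykov (2022) found $R$ up to constant factors for bounded convex sets, but his estimator is not required to have (S) or (M). Maps with (S) are called quasi-nonexpansive in fixed point theory, and Cohen, Elad and Milanfar (2020) consider them as denoisers. I know of no earlier determination of their best risk.

Our estimators are built from nearly minimax rules for the restricted problem. No claim is made that they are easy to compute.

## Estimators

Let $P$ be the projection on $G$ and let $t(x)=|x-P(x)|$. The derivative $B(x)$ of $P$ exists almost everywhere and is symmetric, with $0\le B\le I$. Property (S) says that $\delta(x)$ lies in the compact convex set
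$$K(x)=\{v:|v-y|\le|x-y|\text{ for all }y\in G\}.$$
This set contains $x$ and $P(x)$, and lies within distance $2t(x)$ of $x$. Moreover,
$$x-g\in K(x)\iff |g|^2\le2\langle x-y,g\rangle\ \text{ for all }y\in G. \tag{1}$$
Write $\Pi_x$ for the projection on $K(x)$. By Lemma 1 of the Appendix, $K(x)$ is continuous in $x$, so nearest-point maps onto it are measurable.

The letters $Z,W,W_i$ denote independent standard normal vectors. Except in verifying (M), $X=\theta+Z$. The letters $C,c$ denote positive absolute constants. Define
$$\Phi(z)=\max_{y\in G}\{2\langle y,z\rangle-|y|^2\}=|z|^2-t(z)^2,\qquad \Gamma(g)=2\operatorname{div}g-|g|^2,$$
$$\bar P(x)=EP(x+W),\qquad d(x)=\operatorname{div}\bar P(x)=\operatorname{tr}EB(x+W).$$
The function $\Phi$ is convex with gradient $2P$. Also,
$$|\bar P(x)-P(x)|^2\le E|P(x+W)-P(x)|^2\le E\langle P(x+W)-P(x),W\rangle=d(x). \tag{2}$$

Besides normal integration by parts (Stein (1981)), we use three standard facts. The first is the Poincaré inequality $\operatorname{Var}h(Z)\le E|\nabla h|^2$. The second is the bound $\Pr\{h(Z)\ge Eh+s\}\le e^{-s^2/2}$ for 1-Lipschitz $h$. The third, valid for smooth vector fields when its right side is finite, is
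$$E(\langle g(Z),Z\rangle-\operatorname{div}g)^2\le E|g|^2+E\|\nabla g\|_F^2, \tag{3}$$
where $\|\cdot\|_F$ is the Frobenius norm (Bellec and Zhang (2021)).

**Theorem 1.** For every $p$ and every nonempty closed convex $G\subset\mathbb R^p$,
$$R^*\le R+C\,(R+1)\Big(\frac{R+1}{p}\Big)^{1/50}.$$

**Note:** In particular $R^*\le C(R+1)$ in all dimensions. The set $G$ need not be smooth or bounded. The exponent has not been optimized.

**Remark.** Property (M) extends to concave losses by the argument of Brandwein and Strawderman (1980), which Bock and Klembeck also use. If $\lambda$ is concave and nondecreasing, then
$$\lambda(|\delta-\theta|^2)-\lambda(|X-\theta|^2)\le\lambda'(|X-\theta|^2)\,(|\delta-\theta|^2-|X-\theta|^2).$$
So $\delta$ is at least as good as $X$ under the loss $\lambda(|\delta-\theta|^2)$ whenever $\lambda'(s^2)f(s)$ is proportional to a density allowed in (M).

**Proof of Theorem 1.** Put $r=R+1$ and $\eta=(r/p)^{1/50}$. The estimator $X$ has (S), (M) and risk $p=r\eta^{-50}$. By enlarging $C$ we may therefore assume that $\eta$ is below any given absolute constant. Then $p$ is large as well.

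We first find a subspace in which $G$ is so wide that shrinkage there is of little use. Set
$$\beta_0=\eta^{29},\qquad n=\lceil\eta^{-30}\rceil,\qquad L=\eta^{-46},\qquad \ell=\eta^{-48}.$$
Then $1/n\le\eta\beta_0$ and $n/(\eta L)^2\le\eta\beta_0^2$.

Let $\mathcal B_L$ be the closed convex hull of the matrices $EB(w+LW)$, $w\in\mathbb R^p$. Choose $A$ in this compact set to maximize $\operatorname{tr}\{A(A+\beta_0I)^{-1}\}$. Let $\beta_1,\dots,\beta_p$ be its eigenvalues, and let $k$ of them be at least $\beta_0$. Let $Q$ project on the eigenvectors belonging to the others, and put $Q'=I-Q$. Apply Lemma 2(b), first to the $k$ large eigenvalues and then to all of them. Since $1/(1+2\eta)\ge(1-\eta)^2$, we get
$$k+R_Q\le(1-\eta)^{-2}R,\qquad \sum_{j=1}^p\min(\beta_j/\beta_0,1)^2\le2R. \tag{4}$$
Here $R_Q$ is the minimax risk over $G$ for estimating $Q\theta$ from $X$.

For any $A'\in\mathcal B_L$, optimality of $A$ gives $\operatorname{tr}\{(A+\beta_0I)^{-2}(A'-A)\}\le0$. Also $Q\le4\beta_0^2(A+\beta_0I)^{-2}$. Hence
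$$\operatorname{tr}(QA')\le4\beta_0\sum_{j=1}^p\min(\beta_j/\beta_0,1)\le4\beta_0\sqrt{2pR}\le6\eta^4r. \tag{5}$$

Choose an estimator $T$ of $Q\theta$, with values in the range of $Q$ and maximum risk at most $R_Q+\eta$. Let $\delta_0(x)$ be the point of $K(x)$ nearest to $Q'x+T(x)$ in the norm
$$\|v\|^2=|Qv|^2+\eta^{-2}|Q'v|^2.$$
Then $\delta_0$ has (S). To bound its risk at $\theta\in G$, move the origin to $\theta$. The main task is to bound the Euclidean distance $D$ from $Q'Z$ to $K(Z)$.

Put $u=P(\ell QZ)/\ell$, $g=QZ-u$, and
$$H=\ell^{-2}\Phi(\ell QZ)=|u|^2+2\langle u,g\rangle.$$
The projection inequality gives $\langle y,g\rangle\le\ell\langle u,g\rangle$ for $y\in G$. Taking $y=0$ shows that $|u|^2\le H$. It also follows that $2\langle y,g\rangle\le\ell H$ for all $y\in G$. By (1), the point $Z-g=Q'Z+u$ belongs to $K(Z)$ if $|Q'Z+u|^2+\ell H\le|Z|^2$. Consequently $D^2\le H$ on the event
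$$|Q'Z|^2\le p/16,\qquad H\le p/(16\ell),\qquad |Z|^2\ge p/2. \tag{6}$$

By Lemma 2(a),
$$E\Phi(LW)=\int_0^L2s\operatorname{tr}EB(sW)\,ds\le RL^2+2L\sqrt{pR}\le3rL^2.$$
Jensen's inequality and (5) now give
$$\begin{aligned}E\Phi(\ell QZ)&\le E\Phi(\ell QZ+LW)\\&=E\Phi(LW)+\int_0^\ell2s\operatorname{tr}\{Q\,EB(sQZ+LW)\}\,ds\le 3rL^2+6\eta^4r\ell^2 .\end{aligned}$$
Thus $EH\le9\eta^4r$. The gradient of $H$ is $2Qu$, so $\sqrt H$ is 1-Lipschitz. We have $p/\ell=r/\eta^2\ge p^{1/25}$ and $k\le2\eta^{50}p$. Therefore (6) fails with probability at most $C\exp(-cp^{1/25})$. Since $D\le|Z|$ always, and $\eta\ge p^{-1/50}$, we obtain $ED^2\le10\eta^4r$.

Nearest-point maps onto convex sets are nonexpansive in the Hilbert norm $\|\cdot\|$. Hence $\|\delta_0-Q'Z\|\le|T|+D/\eta$, and so
$$|\delta_0|\le(|T|^2+|Q'Z|^2)^{1/2}+\eta|T|+2D/\eta.$$
Minkowski's inequality and (4) yield
$$\bar R(\delta_0)\le R+C\eta r. \tag{7}$$

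It remains to secure (M). We use Lemma 5 with $\kappa=1/4$, $\Lambda=1$ and $\sigma=\sigma(1/4)$. Let $\delta_1=\delta_0$ where $|\delta_0-P|\le\sigma\sqrt p/2$, and $\delta_1=P$ elsewhere. Let $g_1=x-\bar P$. Let $\chi$ be the trapezoidal function of $t/\sqrt p$ that equals 1 on $[0.8,1.1]$ and vanishes outside $(0.7,1.2)$. Lemma 2(a) gives $d\le2\eta^{25}p$. By (2), wherever $\chi>0$,
$$\Gamma(g_1)\ge2(p-d)-(1.2\sqrt p+\sqrt d)^2\ge p/4,\qquad|\delta_1-\bar P|\le\sigma\sqrt p.$$
So some $\delta$ with (S) and (M) equals $\delta_1$ where $\chi=1$.

Again take $\theta=0\in G$. By (2) and concentration, the event
$$|P(Z)|\le\sigma\sqrt p/4,\qquad0.9\sqrt p\le|Z|\le1.1\sqrt p$$
fails with probability at most $Ce^{-cp}$. On this event $\chi=1$ and $|\delta|=|\delta_1|\le|\delta_0|$. Off it, $|\delta|\le|Z|$ by (S). Thus $\bar R(\delta)\le\bar R(\delta_0)+Ce^{-cp}$, and (7) completes the proof.

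q.e.d.

When $R$ is comparable to $p$, property (S) can have a real cost. The next theorem finds the largest limiting factor.

**Theorem 2.** (a) For each $\varepsilon>0$ there is $p_0$ such that, for $p\ge p_0$ and every nonempty closed convex $G\subset\mathbb R^p$,
$$R^*\le(2+\varepsilon)R+\varepsilon.$$

(b) If $G$ is a ball of radius $\sqrt p$, then $R\le p/2$, while every estimator with (S) has $\bar R(\delta)\ge p-2\sqrt{2p}$.

**Proof of Theorem 2.** For (b), center the ball at 0. The risk of $X/2$ is $(p+|\theta|^2)/4\le p/2$ on $G$. Property (S) gives $|\delta(Z)-Z|\le2t(Z)$, and
$$Et(Z)^2\le E(|Z|^2-p)^2/(4p)=1/2.$$
Hence $(E|\delta(Z)|^2)^{1/2}\ge\sqrt p-\sqrt2$.

For (a), it suffices to show that for each $\kappa\in(0,1/8]$ and all $p\ge p_0(\kappa)$,
$$R^*\le2R+C\kappa p. \tag{8}$$
Indeed, Theorem 1 gives (a) when $(R+1)/p$ is below a number depending on $\varepsilon$. In the remaining case (8) gives it for small $\kappa$.

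If $R\ge(1/2-2\kappa)p$, the estimator $X$ proves (8). Assume the contrary, and let $\tau=\sigma(\kappa)\le\kappa$ be given by Lemma 5.

Take $T$ from Lemma 4. By Lemmas 1(b) and 3, the estimator $\Pi_xT(x)$ satisfies, for $\theta\in G$ and large $p$,
$$E(|\Pi_XT(X)-\theta|^2-2R)_+\le E(|T(X)-\theta|^2-R)_++2E(\rho(Z)-R)_+\le\tau^2p.$$
Apply this to $G/s$, where $s^2=1+\tau^2$, and scale back. A translate of $G/s$ is contained in $G$, so $R(G/s)\le R$. We obtain $\delta_0$ with property (S) for $G$ such that
$$E(|\delta_0(X+\tau W)-\theta|^2-2R)_+\le3\tau^2p\qquad(\theta\in G). \tag{9}$$

Define
$$g_1(x)=x-E\delta_0(x+\tau W),\qquad\delta_1(x)=E\,\Pi_x\delta_0(x+\tau W).$$
Then $\delta_1$ has (S). Because $\delta_0(x')=\Pi_{x'}\delta_0(x')$, Lemma 1(a) gives
$$|\delta_1(x)-x+g_1(x)|\le\tau\sqrt p. \tag{10}$$

Put $V=x+\tau W-\delta_0(x+\tau W)$ and $m(x)=(E|V|^2)^{1/2}\le2t(x)+2\sqrt p$. Differentiating the normal kernel gives, for a unit vector $e$,
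$$g_1=EV,\qquad\nabla g_1=\tau^{-1}EVW^{\mathsf T},\qquad\partial_e\operatorname{div}g_1=\tau^{-2}E\langle V,\langle W,e\rangle W-e\rangle.$$
The inequalities of Bessel and Cauchy–Schwarz give
$$|g_1|\le m,\qquad\|\nabla g_1\|_F\le m/\tau,\qquad|\nabla\operatorname{div}g_1|\le m\sqrt{p+1}/\tau^2. \tag{11}$$
Thus $|\nabla\Gamma(g_1)|\le100p/\tau^2$ where $t\le2\sqrt p$.

Let $\chi=\chi_1(t/\sqrt p)\,\chi_2(\Gamma(g_1)/p)$. Here $\chi_1$ equals 1 on $[\kappa,3/2]$ and 0 outside $(\kappa/4,2)$, while $\chi_2$ equals 0 below $\kappa$ and 1 above $2\kappa$. Both are linear on the remaining intervals. The Lipschitz constant of $\chi$ is bounded in terms of $\kappa$ alone. By (10) and Lemma 5, some $\delta$ with (S) and (M) equals $\delta_1$ where $\chi=1$.

Fix $\theta\in G$. We claim that $\Pr\{\chi(X)<1\}\le3\kappa$ for large $p$. First,
$$\Gamma(g_1)=|Z|^2-|X-g_1-\theta|^2-2(\langle g_1,Z\rangle-\operatorname{div}g_1).$$
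Since $t(X)\le|Z|$, we have $Em(X)^2\le16p$. By (3), (9), (11) and Jensen's inequality,
$$E(p-2R-\Gamma(g_1))_+\le\sqrt{2p}+3\tau^2p+12\sqrt p/\tau\le4\kappa^2p.$$
As $p-2R\ge4\kappa p$, it follows that $\Pr\{\Gamma(g_1)<2\kappa p\}\le2\kappa$.

Next, Lemma 2(a) gives
$$(p\,Et(X)^2)^{1/2}\ge E\langle Z,X-P(X)\rangle=p-d(\theta)\ge2\kappa p.$$
Also $\operatorname{Var}t(X)\le1$ and $t(X)\le|Z|$. Hence $\kappa\le t(X)/\sqrt p\le3/2$ with probability tending to one, uniformly in $G$ and $\theta$. This proves the claim.

Finally, (S), (9) and (10) give
$$E|\delta-\theta|^2\le\big(\sqrt{2R+3\tau^2p}+\tau\sqrt p\big)^2+E[\,|Z|^2;\chi<1\,].$$
The last term is at most $3\kappa p+\sqrt{2p}$. This proves (8).

q.e.d.

**Theorem 3.** Let $p$ exceed a suitable absolute constant, let $1\le k\le p/4$, and put $a=(pk)^{1/4}$. Let
$$G=\{(y_1,y')\in\mathbb R\times\mathbb R^{p-1}:y_1^2/a^2+|y'|^2/k\le1\}.$$
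Then $R\le k+1$. Every estimator of the form $\delta(x)=x-s(x)(x-P(x))$, with $s$ real valued, has
$$\bar R(\delta)\ge\sqrt{pk}/300.$$

**Proof of Theorem 3.** The estimator $(X_1,0)$ has risk at most $k+1$ on $G$. Take $\theta=(a,0)$. For large $p$, the event $\{0\le X_1\le a,\ |X'|\ge3\sqrt p/4\}$ has probability at least $1/3$. On this event
$$P(X)=\Big(\frac{X_1}{1+\mu/a^2},\ \frac{X'}{1+\mu/k}\Big)$$
for some $\mu>0$. The second component has length at most $\sqrt k$, so $\mu\ge\sqrt k|X'|-k\ge a^2/4$.

If $s(X)\le1/2$, the second component of $\delta(X)$ has length at least $|X'|/2\ge a/10$. If $s(X)>1/2$, its first component is $X_1\{1-s\mu/(a^2+\mu)\}\le0.9a$. In either case the loss is at least $a^2/100$.

q.e.d.

**Remark.** Zhang (2013) used an ellipsoid to show that $P$ is suboptimal, and the example above adapts that idea. Its order cannot be increased, because (2) and Lemma 2(a) give $\bar R(P)\le R+\sqrt{pR}$. Prasadan and Neykov (2024, Corollary 2.12) obtained this upper bound up to logarithmic factors.

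**Example:** Take $k=1$ in Theorem 3. This ellipsoid has a smooth boundary with positive principal curvatures, so the construction of Bock and Klembeck applies. Each of their estimators has maximum normal risk on $G$ at least $\sqrt p/300$. Theorem 1 provides an estimator with (S) and (M) whose maximum normal risk on $G$ is at most $2+Cp^{-1/50}$.

## Appendix

For $\theta\in G$ define
$$\rho(z)=\sup_{l\ge1}\ l^{-1}\{\langle P(\theta+lz)-\theta,z\rangle-|z|^2/2\}.$$
The inner product is nonnegative, so letting $l\to\infty$ shows that $\rho\ge0$.

**Lemma 1.** For all $x,x',u\in\mathbb R^p$ and $\theta\in G$:

(a) $|\Pi_xu-\Pi_{x'}u|\le|x-x'|$;

(b) $|\Pi_xu-\theta|^2\le\rho+\max(\rho,|u-\theta|^2)$, where $\rho=\rho(x-\theta)$.

**Proof.** Suppose first that $G$ is compact, and let $v=\Pi_xu$. There are $\alpha\in[0,1]$ and $y\in G$ with
$$v=(1-\alpha)u+\alpha y,\qquad\alpha(|v-y|-|x-y|)=0. \tag{12}$$
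If $x\in G$, then $K(x)=\{x\}$ and we take $\alpha=1$, $y=x$. Otherwise $P(x)$ strictly satisfies the convex constraint $\max_{y\in G}(|v-y|^2-|x-y|^2)\le0$. The expression being maximized is affine in $y$, so the subgradients of the maximum are the vectors $2(v-y)$ with $y$ a maximizer. The Kuhn–Tucker conditions give (12) with $\alpha<1$.

For (a), move the origin to $u$. Put $g=x-v$ and $b=(|x|^2-|v|^2)/2\ge0$. Then $\langle g,w\rangle\le b$ for all $w\in G$. By (12), $\langle g,v\rangle=\alpha b$ and $|g|^2=2(1-\alpha)b$. Using primes for the quantities belonging to $x'$, we have $\langle g,v'\rangle\le\alpha'b$ and $\langle g',v\rangle\le\alpha b'$. Therefore
$$\begin{aligned}|x-x'|^2-|v-v'|^2&=|g-g'|^2+2\langle g-g',v-v'\rangle\\&\ge(|g|-|g'|)^2+2(\alpha-\alpha')(b-b')\\&=2\big(\sqrt{(1-\alpha)b'}-\sqrt{(1-\alpha')b}\big)^2\ge0.\end{aligned}$$

For (b), move the origin to $\theta$. If $x\in G$, then $|v|^2=|x|^2\le2\rho$. Otherwise (12) gives
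$$|v|^2=(1-\alpha)|u|^2+\alpha|y|^2-\frac{\alpha}{1-\alpha}|x-y|^2. \tag{13}$$
The case $\alpha=0$ is immediate. For $\alpha=1/L$, the last two terms together are at most $\{\Phi(Lx)-L|x|^2\}/\{L(L-1)\}$. Moreover,
$$\Phi(Lx)\le|x|^2+2\int_1^L\langle P(lx),x\rangle\,dl\le L|x|^2+(L^2-1)\rho.$$
Thus $|v|^2\le(1-\alpha)|u|^2+(1+\alpha)\rho$, which implies (b).

For unbounded $G$, intersect it with increasing balls. The corresponding sets $K_n(x)$ decrease to $K(x)$, so the projections of $u$ converge and (a) persists. Identity (13) holds for each truncation with $y\in G$. Its right side can be bounded as above using the functions $\Phi$ and $\rho$ of $G$ itself. Hence (b) persists too.

q.e.d.

The next lemma is a van Trees inequality (see Gill and Levit (1995)) for a prior made by averaging projected normal vectors. Other relations between projections and minimax rates are studied by Pathak and Zhivotovskiy (2026). For any $L>0$ and orthogonal projection $Q$, define $\mathcal B_L$ and $R_Q$ as in the proof of Theorem 1.

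**Lemma 2.** Let $A\in\mathcal B_L$.

(a) We have $\operatorname{tr}A\le R+\sqrt{pR}/L$. If $L\ge1$ and $R\le p/2$, then also $\operatorname{tr}A\le R+p/(2L)$.

(b) Let $e_j$ be orthonormal eigenvectors of $A$ with eigenvalues $\beta_j$. Let $J\subset\{1,\dots,p\}$, and let $Q$ project on the span of the $e_j$ with $j\notin J$. For $0<\eta<1$ and every integer $n\ge1$,
$$R\ge(1-\eta)^2R_Q+\sum_{j\in J}\frac{\beta_j^2}{\beta_j^2+\beta_j/n+n/(\eta L)^2}.$$

**Proof.** First let $A=EB(w+LW)$, where $w$ takes finitely many values and is independent of $W$. Take independent copies $(w_i,W_i)$ and put
$$Y=\frac1n\sum_{i=1}^nP(w_i+LW_i),\qquad\hat B=\frac1n\sum_{i=1}^nB(w_i+LW_i).$$
For $\theta_0\in G$ and $0<\eta\le1$, let
$$\Theta=(1-\eta)\theta_0+\eta Y\in G,\qquad X=\Theta+Z,\qquad U=\frac1{\eta L}\sum_{i=1}^nW_i-\hat BZ.$$
For a smooth compactly supported $h$, integration by parts in the $W_i$ and in $Z$ gives
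$$E\,Uh(X)=E\hat B\nabla h(X)-E\hat B\nabla h(X)=0.$$
So $E(U\mid X)=0$. Similarly $E\Theta U^{\mathsf T}=A$. Since $B^2\le B$,
$$EUU^{\mathsf T}\le(1-1/n)A^2+A/n+n(\eta L)^{-2}I.$$
For an estimator $T$ with $\bar R(T)<\infty$ and any unit vector $e$, Cauchy–Schwarz now gives
$$E\langle e,T(X)-\Theta\rangle^2\ge\frac{\langle e,Ae\rangle^2}{(1-1/n)|Ae|^2+\langle e,Ae\rangle/n+n/(\eta L)^2}=:\psi(e). \tag{14}$$

Take $n=\eta=1$, sum over an orthonormal basis, and use Cauchy–Schwarz again. With $a=L\operatorname{tr}A$, the result is
$$a(a-RL)\le Rp.$$
This extends by continuity to all of $\mathcal B_L$ and gives the first bound in (a). Under the further hypotheses, $a>RL+p/2$ would imply $a(a-RL)>(R+p/2)p/2\ge Rp$. This proves the second bound.

For (b), consider the estimator
$$T'(x)=(1-\eta)^{-1}Q\,E\big[T\big((1-\eta)x+\eta Y+\sqrt{2\eta-\eta^2}\,W\big)-\eta Y\big].$$
By Jensen's inequality, its risk for $Q\theta_0$ is at most $(1-\eta)^{-2}E|Q(T(X)-\Theta)|^2$. Thus (14) gives
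$$(1-\eta)^2R_Q+\sum_{j\in J}\psi(e_j)\le\bar R(T).$$
This holds for any orthonormal basis $(e_j)$, and for a fixed basis it is continuous in $A$. It therefore holds throughout $\mathcal B_L$. Choose the eigenbasis and take the infimum over $T$.

q.e.d.

**Lemma 3.** If $R\le p/2$, then $E(\rho(Z)-R)_+\le Cp^{2/3}$ for every $\theta\in G$.

**Proof.** Take $\theta=0$. Let $u_\alpha=\alpha P(Z/\alpha)$ be the projection of $Z$ on $\alpha G$, and put $H_\alpha=\langle u_\alpha,Z\rangle-\alpha|Z|^2/2$. Then $\rho=\sup_{0<\alpha\le1}H_\alpha$. Lemma 2(a) gives $EH_\alpha\le R$. Since $|\nabla H_\alpha|\le3|Z|$, the variance of $H_\alpha$ is at most $9p$.

The quantity $\langle u_\alpha,Z\rangle$ is nondecreasing in $\alpha$. To see this, let $u=u_\alpha$ and $u'=u_{s\alpha}$ with $s>1$. Adding the projection inequalities
$$\langle Z-u,u'-su\rangle\le0,\qquad\langle Z-u',su-u'\rangle\le0$$
gives $(s-1)\langle u,u'-u\rangle\ge|u'-u|^2$. Since $u\in s\alpha G$, it follows that $\langle Z,u'-u\rangle\ge\langle u',u'-u\rangle\ge0$.

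Hence $\rho\le\max_{1\le j\le m}H_{j/m}+|Z|^2/(2m)$, and
$$E(\rho-R)_+\le3\sqrt{mp}+p/(2m).$$
Take $m=\lceil p^{1/3}\rceil$.

q.e.d.

**Lemma 4.** For each $\varepsilon>0$, all $p\ge p_0(\varepsilon)$ and every $G$, there is an estimator $T$ with
$$E(|T(X)-\theta|^2-R)_+\le\varepsilon p\qquad\text{for all }\theta\in G.$$

**Proof.** We use the familiar splitting of a normal observation by added noise; see Nemirovski (2000). Fix $0<\tau\le1/8$. The vectors $X_0=X+\tau W_0$ and $Y=X-W_0/\tau$ are independent. Since $R(G/s)\le R$ for $s\ge1$, some estimator $T_0$ has risk at most $(1+2\tau^2)R+1$ on $G$ when the noise variance is $1+2\tau^2$. Form the candidates
$$u_0=X_0,\qquad u_i=T_0(X_0+\tau W_i)\quad(1\le i\le m).$$
Call $i\ge1$ successful if $|u_i-\theta|^2\le R+\tau p$. As $R\le p$, Markov's inequality shows that success has probability at least $\tau/4$ once $p\ge4/\tau$.

Let $\pi(X_0)$ be the conditional probability of success, and let $\mathcal N$ be the standard normal distribution function. Unless $\pi\equiv1$, the Neyman–Pearson lemma shows that $\mathcal N^{-1}\circ\pi$ is $1/\tau$-Lipschitz. So $\mathcal N^{-1}(\pi(X_0))$ has variance at most $2/\tau^2$. It is at least $\mathcal N^{-1}(\tau/8)$ with probability at least $\tau/8$. Two applications of Chebyshev's inequality give $\gamma>0$, depending only on $\tau$, such that $\Pr\{\pi(X_0)<\gamma\}\le\tau$. Choose $m=m(\tau)$ with $(1-\gamma)^m\le\tau$. Then some candidate succeeds with probability at least $1-2\tau$.

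Let $\hat u$ be the candidate nearest to $Y$, and let $M=\min_i|u_i-\theta|$. Let $\zeta$ be the largest absolute component of $Y-\theta$ along a line joining two candidates. For each $i$,
$$|\hat u-\theta|^2-|u_i-\theta|^2\le2\langle Y-\theta,\hat u-u_i\rangle\le2\zeta(|\hat u-\theta|+|u_i-\theta|).$$
So $|\hat u-\theta|\le M+2\zeta$. By independence, $E\zeta^2\le(m+1)^2(1+\tau^{-2})$. Using $M\le|X_0-\theta|$, we obtain
$$E(|\hat u-\theta|^2-R)_+\le\tau p+2\tau(1+\tau^2)p+O_\tau(\sqrt p)\le5\tau p$$
for large $p$. Take $\tau\le\varepsilon/5$ and $T=E(\hat u\mid X)$, and apply Jensen's inequality.

q.e.d.

**Lemma 5.** For $0<\kappa\le1/4$ there is $\sigma=\sigma(\kappa)\in(0,\kappa]$ such that the following holds for every $\Lambda>0$ and $p\ge p_0(\kappa,\Lambda)$. Suppose $R\le(1/2-\kappa)p$. Let $\delta_1$ have (S), let $g_1$ be a smooth vector field, and let $\chi:\mathbb R^p\to[0,1]$ be $\Lambda$-Lipschitz. Assume that wherever $\chi>0$,
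$$\kappa\sqrt p/4\le t\le2\sqrt p,\qquad\Gamma(g_1)\ge\kappa p,\qquad|\delta_1(x)-x+g_1(x)|\le\sigma\sqrt p.$$
Then some estimator with (S) and (M) equals $\delta_1$ wherever $\chi=1$.

**Proof.** Put $\gamma=\kappa^2/128$, $b=\gamma\kappa/32$, $a=b\gamma\kappa$ and $\sigma=a/78$. Let $h(t)$ vanish up to $\kappa\sqrt p/8$, rise linearly to 1 at $\kappa\sqrt p/4$, and equal $\min(1,4p/t^2)$ thereafter. Define
$$v=x-P(x)+\gamma(x-\bar P(x)),\qquad g_0=b\,h(t(x))\,v.$$
Where $h>0$, (2) gives $|x-\bar P|\le t+\sqrt p\le9t/\kappa$. Hence $|v|\le2t$ and $0\le\langle v,\nabla t\rangle\le2t$ there. Lemma 2(a) gives $d\le(1-\kappa)p$, so $\operatorname{div}v\ge\gamma\kappa p$. Since $h'\ge-2h/t$ and $ht^2\le4p$, we have almost everywhere, for large $p$,
$$\Gamma(g_0)\ge2bh(\gamma\kappa p-4)-16b^2ph\ge aph. \tag{15}$$

For $y\in G$ we have $\langle x-y,x-P(x)\rangle\ge t^2$. Applying this at $x+W$ and averaging gives $\langle x-y,x-\bar P(x)\rangle\ge-(p-d)\ge-p$. Thus
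$$2\langle x-y,g_0\rangle\ge2bh(t^2-\gamma p)\ge bht^2\ge|g_0|^2.$$
By (1) and the convexity of $K(x)$, the estimator
$$\delta=\chi\delta_1+(1-\chi)(x-g_0)$$
has (S).

Write $x-\delta=g+w$, where $g=\chi g_1+(1-\chi)g_0$. Where $\chi>0$, we have $h=1$ and $|g_1|\le2t+\sigma\sqrt p\le5\sqrt p$. Also $|g_0|\le\sqrt p$. Therefore $|g|\le5\sqrt p$ and $|w|\le\sigma\sqrt p\,h^2$ everywhere. By (15), almost everywhere and for large $p$,
$$\Gamma(g)\ge\chi\Gamma(g_1)+(1-\chi)\Gamma(g_0)-12\Lambda\sqrt p\,1_{\{\chi>0\}}\ge aph/2.$$

Now let $f$ be as in (M), let $\theta\in\mathbb R^p$, and put $z=x-\theta$. The function $F(|z|)$ is integrable and has gradient $-zf(|z|)$. Put $J=\int hF\,dx$. The field $g$ is bounded and locally Lipschitz with nonnegative divergence, so we may integrate by parts. Since $F\ge f$,
$$\int(2\langle g,z\rangle-|g|^2)f\,dx\ge\int\Gamma(g)F\,dx\ge apJ/2. \tag{16}$$

The field $h^2z/\sqrt{p+|z|^2}$ has divergence at most $h^2\sqrt p+2h|h'|\le2\sqrt p\,h$. A second integration by parts gives
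$$\int h^2\sqrt{p+|z|^2}\,f\,dx\le\int\frac{h^2|z|^2}{\sqrt{p+|z|^2}}f\,dx+\sqrt p\,J\le3\sqrt p\,J.$$
Replacing $g$ by $g+w$ changes the loss by at most
$$|w|(2|z|+2|g|+|w|)\le13\sigma\sqrt p\,h^2\sqrt{p+|z|^2}.$$
The risk therefore changes by at most $39\sigma pJ=apJ/2$. Together with (16), this proves (M).

q.e.d.

## References

Bellec, P.C. and Zhang, C.-H. (2021) "Second-order Stein: SURE for SURE and other applications in high-dimensional inference". *Annals of Statistics*, Vol. 49, 1864–1903.

Berger, J. (1975) "Minimax estimation of location vectors for a wide class of densities". *Annals of Statistics*, Vol. 3, 1318–1328.

Bock, M.E. (1982) "Employing vague inequality information in the estimation of normal mean vectors". *Statistical Decision Theory and Related Topics III*, Vol. 1, 169–193, Academic Press.

Bock, M.E. and Klembeck, P. (1982) "Minimax estimators incorporating vague prior knowledge in spherically symmetric location problems". Purdue University Department of Statistics, Technical Report #82-29.

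Brandwein, A.C. and Strawderman, W.E. (1980) "Minimax estimation of location parameters for spherically symmetric distributions with concave loss". *Annals of Statistics*, Vol. 8, 279–284.

Chatterjee, S. (2014) "A new perspective on least squares under convex constraint". *Annals of Statistics*, Vol. 42, 2340–2381.

Cohen, R., Elad, M. and Milanfar, P. (2020) "Regularization by denoising via fixed-point projection (RED-PRO)". arXiv:2008.00226.

Gill, R.D. and Levit, B.Y. (1995) "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound". *Bernoulli*, Vol. 1, 59–79.

Kuriki, S. and Takemura, A. (2000) "Shrinkage estimation towards a closed convex set with a smooth boundary". *Journal of Multivariate Analysis*, Vol. 75, 79–111.

Nemirovski, A. (2000) "Topics in non-parametric statistics". *Lecture Notes in Mathematics*, Vol. 1738, 85–277, Springer.

Neykov, M. (2022) "On the minimax rate of the Gaussian sequence model under bounded convex constraints". arXiv:2201.07329.

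Pathak, R. and Zhivotovskiy, N. (2026) "Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes". arXiv:2603.02714.

Prasadan, A. and Neykov, M. (2024) "Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint". arXiv:2406.05911.

Stein, C. (1981) "Estimation of the mean of a multivariate normal distribution". *Annals of Statistics*, Vol. 9, 1135–1151.

Zhang, L. (2013) "Nearly optimal minimax estimator for high-dimensional sparse linear regression". *Annals of Statistics*, Vol. 41, 2149–2175.
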